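\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite,paralist}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\W}{\mathcal W}
\newcommand{\vu}{\mathbf u}
\newcommand{\reals}{\mathbb R}
\newcommand{\init}{\mathit{Init}}
\newcommand{\safe}{\mathit{Safe}}
\newcommand{\goal}{\mathit{Goal}}
\newcommand{\rac}{\mathit{RAC}}
\newcommand{\nxt}{\mathit{next}}

\begin{document}

\title{\LARGE\bf Controller Synthesis with Inductive Proofs Is Almost Surely Complete for Contracting Systems with Finitely Many Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
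\maketitle

\begin{abstract}
Algorithms that return either a controller with an inductive proof or a proof that none exists are usually complete only for robust instances. We show that, for contracting plants with finitely many inputs, one random number can replace this assumption. Let the modes be arbitrary contractions of a bounded metric space, let switching be decided by threshold tests on Lipschitz functions, and add a common bias to all thresholds. For every bias outside a set of Hausdorff dimension zero, every look-up table gives a closed loop with an exact finite abstraction after a finite transient. For semialgebraic plants this yields a reach-avoid synthesis algorithm that is always sound and terminates with probability one. For piecewise linear plants with a fixed number of modes and a fixed contraction rate, checking one table from one initial state is undecidable in the worst case, but takes smoothed polynomial time in any dimension. We also determine how much contraction is needed. Almost every bias is good for every system that forgets its initial state at rate $\beta(k)$ if and only if $\sum_k k^{-2}\ln(1/\beta(k))$ diverges.
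\end{abstract}

\section{Introduction}
\label{sec:intro}

An inductive proof is a finite object that certifies a property of a control system for unbounded time. Whether such an object exists is a delicate question even for a stable linear plant under on--off control:
\begin{equation}
\label{eq:example}
x_{t+1}=Ax_t+Bu_t,\qquad
u_t=\begin{cases}0&\text{if } c^{\top}x_t\ge s,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
A trajectory of~\eqref{eq:example} may come ever closer to the switching surface, so that no fixed precision predicts all its inputs. With several tests and modes, reachability is undecidable even if every mode is a contraction.

Huang, Wang, Mitra, Dullerud and Chaudhuri~\cite{huang} proposed to search for a look-up table controller together with an invariant and a ranking function, and to refine an approximation until either a proof or an impossibility result appears. Their termination argument assumes that the instance is robust, meaning that its answer survives small changes of the model. This leaves three questions. How many instances are robust? How far must one refine on a typical instance? And what happens for nonlinear plants?

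In this paper we address these questions for plants that have finitely many inputs and forget their initial state. We add one number $s$, the \emph{bias}, to every threshold. A closed loop \emph{locks at depth $k$} if the last $k$ modes determine the outcome of every test, with a margin. Such a loop has an exact finite abstraction, which gives either an inductive proof or a refutation. Our results are the following.
\begin{enumerate}[(a)]
\item If the modes are contractions of a bounded metric space and the tested functions are Lipschitz, the biases that do not lock form a set of Hausdorff dimension zero (Theorem~\ref{thm:main}). No smoothness, injectivity or bound on the dimension is assumed.
\item In the same setting, a random bias of relative size $\sigma$ locks with probability $1-p$ at depth $O(\log(m/\sigma p))$, where $m$ is the number of tests. The constant depends only on the number of modes and the contraction rate. For piecewise linear plants with these two quantities fixed, a given table can therefore be checked in smoothed polynomial time, if the initial set is finite or the dimension is fixed (Theorem~\ref{thm:alg}).
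\item For contracting piecewise linear plants, the set of correct tables is locally constant at almost every choice of coefficients (Theorem~\ref{thm:robust}). This is the robustness assumption of~\cite{huang}, stated without proof templates.
\item Exponential forgetting can be weakened to any rate $\beta$ with $\sum_k k^{-2}\ln(1/\beta(k))=\infty$, and almost every bias still locks. For every other rate, a whole interval of biases can fail (Theorem~\ref{thm:sharp}).
\end{enumerate}

The main difficulty is that the trajectory depends on the bias and is often steered toward it, as in~\eqref{eq:example}. A fixed sequence of $k$ modes ends near a threshold with exponentially small probability, but there may be too many sequences for a union bound. Earlier proofs limit their number through the geometry of the switching surfaces. We use no geometry. We reveal the bias in stages, and show that at a typical stage either the loop locks or the growth rate of its mode sequences drops by a definite amount. The growth rate cannot become negative.

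Section~\ref{sec:prelim} defines the model and locking. Section~\ref{sec:lock} proves that locking is typical. Section~\ref{sec:alg} gives the synthesis algorithm, and Section~\ref{sec:limits} gives examples that mark the limits of the results.

\section{Related Work}
\label{sec:related}

Robustness to noise, or to arbitrary small changes of the dynamics, is known to make verification decidable~\cite{franzle,asarin,ratschan}. Liu~\cite{liu} proves a counterpart for synthesis, and Blanc~\cite{blanc} studies the complexity when a margin is prescribed. For continuous maps, Neumann~\cite{neumann} shows that the robust instances of an escape problem are dense. Our aim is to bound the measure of the bad instances, and the margin of a typical one, when only a threshold varies. The complexity statement is in the spirit of smoothed analysis~\cite{spielman}.

The closest results concern the asymptotic periodicity of piecewise contractions. It holds for almost every parameter for a class of planar affine maps~\cite{bruin} and for families of interval maps~\cite{npr1,npr2}. For piecewise affine interval maps the exceptional set has Hausdorff dimension zero~\cite{gaivao}. Jain and Liverani~\cite{jain} prove topological genericity for smooth, piecewise injective maps in any dimension. Gaiv\~ao and Pires~\cite{gp} give sufficient criteria for families of locally bi-Lipschitz piecewise contractions. They verify the criteria for affine maps on polyhedral partitions, and obtain asymptotic periodicity of the regular orbits for almost every position of the hyperplanes. Corollary~\ref{cor:periodic} below covers all contractions, all H\"older tests and all orbits, with no criterion left to verify. We know of no earlier bound on the margin that is uniform over this class, and of no earlier characterization of the admissible rates.

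Several ideas are borrowed. Comparing the number of itineraries with the contraction rate is common to the works above. Chazelle~\cite{chazelle} combines it with one random shift of all discontinuities to analyze influence systems. Our passage from one scale to the next is a counting analogue of Tao's entropy decrement argument~\cite{tao}. Using recent modes as abstract states goes back to~\cite{moor,lecorronc}. The examples in Theorem~\ref{thm:sharp} are built from Toeplitz sequences~\cite{jacobs}.

\section{Preliminaries and Background}
\label{sec:prelim}

\paragraph*{Piecewise Systems and Feedback}
A \emph{piecewise system} has a nonempty state space $\X$, finite sets $\mathit{loc}$ of locations and $\U$ of inputs, maps $f_l:\X\times\U\to\X$ for $l\in\mathit{loc}$, and \emph{guards} $h_1,\dots,h_m:\X\to\reals$. Given a bias $s\in\reals$, the \emph{reading} $\rho_s(x)\in\{0,1\}^m$ records for each $r$ whether $h_r(x)\ge s$. Any guard may use $>$ in place of $\ge$. Nominal thresholds are absorbed into the guards, so $s=0$ is the nominal system.

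The location of $x$ is a fixed function of its reading. So is its cell in a finite \emph{controller table} $\C$. A control law $\vu:\C\to\U$ is called a \emph{table} for short. A \emph{mode} is a pair $a=(l,u)$, with map $f_a=f_l(\cdot,u)$. We write $\Sigma$ for the set of modes and $L=|\Sigma|$. Each table defines a function $\pi:\{0,1\}^m\to\Sigma$ and a closed loop
\begin{equation}
\label{eq:loop}
x_{t+1}=f_{a_t}(x_t),\qquad a_t=\pi(\rho_s(x_t)).
\end{equation}

\paragraph*{Reach-Avoid Control Problem ($\rac$)}
We are given $\init,\safe,\goal\subseteq\X$. Membership in $\safe$ and in $\goal$ is a fixed function of the reading. Following~\cite{huang}, a table \emph{solves} $\rac$ if every trajectory from $\init$ remains in $\safe$ forever and visits $\goal$.

\paragraph*{Words and Forgetting}
For a word $v=a_0\cdots a_{k-1}$ put $f_v=f_{a_{k-1}}\circ\dots\circ f_{a_0}$ and $\X_v=f_v(\X)$. Note that $\X_{vw}\subseteq\X_w$. Let $H_r(v)$ be the smallest closed interval containing $h_r(\X_v)$.

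\begin{definition}
A \emph{rate} is a nonincreasing function $\beta:\mathbb N\to(0,\infty)$. The system \emph{forgets at rate $\beta$} if $H_r(v)$ has length at most $\beta(k)$ for every $r$ and every word $v$ of length $k\ge1$. It \emph{forgets exponentially} if $\beta(k)=\Gamma e^{-\alpha k}$ with $\Gamma>0$ and $0<\alpha\le1$.
\end{definition}

If $\X$ is a bounded metric space, each $f_a$ has Lipschitz constant less than one, and the guards are H\"older continuous, then the system forgets exponentially.

\paragraph*{Locking}
Let $I$ be a nonempty interval. An \emph{$I$-run} starts anywhere in $\X$ and evolves as in~\eqref{eq:loop}, except that each guard, at each time, is compared with an arbitrary threshold from $I$. Let $\W(k,I)$ be the set of words formed by the first $k$ modes of $I$-runs. This set is nonempty and grows with $I$. A tail of an $I$-run is an $I$-run, so any $k$ consecutive modes of an $I$-run form a word in $\W(k,I)$.

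\begin{definition}
\label{def:lock}
Let $k\ge1$ and $I=[s-\beta(k)/2,\,s+\beta(k)/2]$. The closed loop with bias $s$ \emph{locks at depth $k$} if $H_r(v)\cap I=\emptyset$ for all $r$ and all $v\in\W(k,I)$. We write $K(s)$ for the least such $k$, and $K(s)=\infty$ if there is none.
\end{definition}

\begin{prop}
\label{prop:lock}
Suppose the loop locks at depth $k$, and let $I$ be as above.
\begin{enumerate}[(i)]
\item In an $I$-run, the reading at any time $t\ge k$ is a function of the previous $k$ modes. The function is the same for all $I$-runs.
\item The mode sequence of every $I$-run is eventually periodic.
\item If the $f_a$ are contractions of a complete metric space, finitely many periodic orbits attract all trajectories of~\eqref{eq:loop}.
\end{enumerate}
\end{prop}
\begin{proof}
The previous $k$ modes form a word $v\in\W(k,I)$, and $x_t\in\X_v$. Each interval $H_r(v)$ lies on one side of $I$, which gives (i). Hence successive windows of $k$ modes are iterates of one self-map of the finite set $\W(k,I)$, which gives (ii).

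This self-map has finitely many cycles. Let $v$ lie on a cycle and let $w$ be the word applied in one turn from $v$. The fixed point of $f_w$ lies in $\X_{w^i}$ for every $i$, and therefore in $\X_v$. Its trajectory thus follows the cycle and is periodic. By contraction it attracts every trajectory whose windows enter that cycle.
\end{proof}

\section{Almost Sure Locking}
\label{sec:lock}

\subsection{Counting Words Across Scales}

Fix a table, an interval $Q_0=[s_0,s_0+\sigma)$ of biases, and an integer $k_0\ge1$ with $\beta(k_0)\le\sigma$. Put $k_j=2^jk_0$ and $\ell_0=\sigma$. Let $\ell_{j+1}$ be the number of the form $\sigma2^{-i}$, $i\in\mathbb N$, with
\begin{equation}
\label{eq:ell}
\beta(k_j)/2<\ell_{j+1}\le\beta(k_j).
\end{equation}
Divide $Q_0$ into half-open intervals of length $\ell_j$, said to have \emph{level} $j$. The \emph{children} of an interval of level $j$ are the intervals of level $j+1$ inside it. For $Q=[y,y+\ell_j)$ of level $j$, put
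\[
\widehat Q=[y-\ell_j,\,y+2\ell_j],\qquad W(Q)=\W(k_j,\widehat Q).
\]
If $Q'$ is a child of $Q$, then $\widehat{Q'}\subseteq\widehat Q$.

Call a pair $(v,w)\in W(Q)\times W(Q)$ \emph{critical} for the child $Q'$ if $H_r(vw')$ meets $\widehat{Q'}$ for some $r$ and some proper prefix $w'$ of $w$. The prefix may be empty. Let $z(Q')\in[0,1]$ be the fraction of all pairs that are critical for $Q'$. For $s\in Q_0$, let $Q_j$ be the interval of level $j$ containing $s$, and put $z_j(s)=z(Q_{j+1})$.

The next lemma says that $z_j$ is small on average, and that it cannot be small too often unless it vanishes.

\begin{lemma}
\label{lem:key}
The following hold.
\begin{enumerate}[(i)]
\item If $Q$ has level $j$, the sum of $z(Q')$ over its children is at most $5mk_j$.
\item If $z_j(s)=0$, then $K(s)\le k_j$.
\item If $z_0(s),\dots,z_J(s)$ are all positive, then
\begin{equation}
\label{eq:budget}
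\sum_{j=0}^{J}\frac{\ln(1/z_j(s))}{k_j}\le4\ln(2L).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\ell=\ell_{j+1}$. A pair $(v,w)$ gives $mk_j$ intervals $H_r(vw')$, each of length at most $\beta(k_j)<2\ell$. Such an interval meets $[y-\ell,y+2\ell]$ only for $y$ in a range of length less than $5\ell$, and so for at most five children. Each pair is therefore critical for at most $5mk_j$ children. Now average over the pairs.

(ii) Taking the empty prefix shows that $H_r(v)$ misses $\widehat{Q}_{j+1}$ for all $r$ and all $v\in W(Q_j)$. By~\eqref{eq:ell}, the interval $I$ of Definition~\ref{def:lock} at depth $k_j$ satisfies $I\subseteq\widehat Q_{j+1}\subseteq\widehat Q_j$. Hence $\W(k_j,I)\subseteq W(Q_j)$, and the loop locks at depth $k_j$.

(iii) Let $N_j=|W(Q_j)|$. Every word of $W(Q_{j+1})$ has the form $vw$ with $v,w\in W(Q_j)$. At most $z_jN_j^2$ of these words come from critical pairs. We claim that each $v$ contributes at most one further word.

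Suppose that $vw$ and $v\tilde w$ are distinct words of $W(Q_{j+1})$, and that $(v,w)$ is not critical. Take $\widehat Q_{j+1}$-runs that produce them, and let $w'$ be the longest common prefix of $w$ and $\tilde w$. After the modes $vw'$, both runs are in $\X_{vw'}$. Each $H_r(vw')$ lies on one side of $\widehat Q_{j+1}$, so both runs obtain the same reading and choose the same next mode. This contradicts the choice of $w'$. Therefore
\begin{equation}
\label{eq:rec}
N_{j+1}\le N_j+z_jN_j^2 .
\end{equation}
If $z_j>0$, there is a critical pair, so $\sqrt{z_j}\,N_j\ge1$. Also $z_j\le\sqrt{z_j}$. Thus~\eqref{eq:rec} gives $N_{j+1}\le2\sqrt{z_j}\,N_j^2$. Take logarithms and divide by $k_{j+1}=2k_j$:
\[
\frac{\ln N_{j+1}}{k_{j+1}}\le\frac{\ln N_j}{k_j}+\frac{\ln2}{2k_j}-\frac{\ln(1/z_j)}{4k_j}.
\]
Sum over $0\le j\le J$. Since $N_0\le L^{k_0}$, $N_{J+1}\ge1$ and $\sum_j1/(2k_j)\le1$, we obtain~\eqref{eq:budget}.
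\end{proof}

\subsection{Size of the Exceptional Set}

\begin{theorem}[Locking]
\label{thm:main}
Fix a system that forgets at rate $\beta$, and a table.
\begin{enumerate}[(i)]
\item $K(s)<\infty$ for Lebesgue almost every $s$, provided that
\begin{equation}
\label{eq:div}
\sum_{k\ge1}\frac{\ln(1/\beta(k))}{k^2}=\infty .
\end{equation}
\item If the system forgets exponentially, $\{s:K(s)=\infty\}$ has Hausdorff dimension zero.
\item Let $\beta(k)=\Gamma e^{-\alpha k}$ with $0<\alpha\le1$, let $0<p<1$, and let $s$ be uniform on $[s_0,s_0+\sigma)$ with $\sigma\le\Gamma$. With probability at least $1-p$,
\begin{equation}
\label{eq:Kstar}
K(s)\le K^*:=(2L)^{12/\alpha}\left\lceil\frac8\alpha\ln\frac{60\,m\Gamma}{\alpha\sigma p}\right\rceil .
\end{equation}
The same holds if $s$ is uniform on the points $s_0+i\sigma2^{-b}$, $0\le i<2^b$, for any integer $b\ge2K^*$.
\end{enumerate}
\end{theorem}
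\begin{proof}
It suffices to treat one interval $Q_0$. In all three cases $\beta(k)\to0$, so a valid $k_0$ exists. For $s$ uniform on $Q_0$, Lemma~\ref{lem:key}(i) gives
\begin{equation}
\label{eq:mean}
\mathbb E\,z_j\le5mk_j\,\ell_{j+1}/\ell_j .
\end{equation}

(i) Let $d_j=\ln(\ell_j/\ell_{j+1})\ge0$. Exchanging the order of summation,
\[
2\sum_j\frac{d_j}{k_j}=\sum_j\frac{d_0+\dots+d_j}{k_j}\ge\sum_j\frac{\psi(k_j)}{k_j},
\]
where $\psi(k)=\ln(\sigma/\beta(k))$. For $k\ge k_0$ the function $\psi$ is nonnegative and nondecreasing. The sum of $\psi(k)/k^2$ over $k_{j-1}<k\le k_j$ is therefore at most $2\psi(k_j)/k_j$. So~\eqref{eq:div} implies $\sum_jd_j/k_j=\infty$.

By~\eqref{eq:mean} and Markov's inequality, $z_j>5mk_j^2e^{-d_j}$ has probability at most $1/k_j$. By the Borel--Cantelli lemma, almost every $s$ satisfies $z_j\le5mk_j^2e^{-d_j}$ for all large $j$. Suppose that all $z_j$ are positive for such an $s$. Since $\sum_j\ln(5mk_j^2)/k_j$ converges, the left side of~\eqref{eq:budget} is unbounded in $J$, a contradiction. Hence some $z_j$ vanishes, and Lemma~\ref{lem:key}(ii) applies.

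(ii) Fix $\epsilon>0$. Call an interval $Q'$ of level $j+1$ \emph{heavy} if $z(Q')\ge e^{-\epsilon k_j}$. By Lemma~\ref{lem:key}(i), an interval of level $j$ has at most $5mk_je^{\epsilon k_j}$ heavy children.

If $K(s)=\infty$, then~\eqref{eq:budget} holds for every $J$, so its terms tend to zero. Thus there is a $j_0$ such that $Q_{j+1}$ is heavy for all $j\ge j_0$. For fixed $j_0$, the set of these $s$ is covered by at most
\[
\frac{\sigma}{\ell_{j_0}}\prod_{j=j_0}^{J}5mk_je^{\epsilon k_j}\le e^{2\epsilon k_J+o(k_J)}
\]
intervals of length at most $\Gamma e^{-\alpha k_J}$. Its Hausdorff dimension is at most $2\epsilon/\alpha$. The same bound holds for the union over $j_0$, and $\epsilon$ is arbitrary.

(iii) Let $k_0$ be the ceiling in~\eqref{eq:Kstar}. Then
\[
q:=e^{-\alpha k_0/8}\le\frac{\alpha\sigma p}{60\,m\Gamma},
\]
and in particular $\Gamma e^{-\alpha k_0/2}\le\sigma$. With~\eqref{eq:ell}, this gives $\ell_{j+1}/\ell_j\le2e^{-\alpha k_j/2}$ for all $j\ge0$. Using~\eqref{eq:mean} and $k\le(3/\alpha)e^{\alpha k/8}$, we get
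\[
\Pr\big[z_j>e^{-\alpha k_j/4}\big]\le10mk_je^{-\alpha k_j/4}\le\frac{30m}{\alpha}\,q^{2^j}.
\]
These probabilities sum to at most $60mq/\alpha\le p$.

Let $J=\lfloor16\ln(2L)/\alpha\rfloor$, and suppose that $z_j\le e^{-\alpha k_j/4}$ for all $j\le J$. If all these $z_j$ were positive, the left side of~\eqref{eq:budget} would be at least $(J+1)\alpha/4>4\ln(2L)$. So one of them vanishes, and $K(s)\le2^Jk_0\le K^*$ because $16\ln2<12$.

The excluded event is a union of intervals of level $J+1$. Their length exceeds $\Gamma e^{-\alpha K^*}/2\ge\sigma2^{-b}$, so it is a multiple of $\sigma2^{-b}$. The event therefore has the same probability under the discrete distribution.
\end{proof}

\begin{corollary}
\label{cor:periodic}
Let the modes be contractions of a bounded complete metric space, let the guards be H\"older continuous, and let guard $r$ have its own threshold $\tau_r$. For every $\pi$, there is an open set of $\tau\in\reals^m$ of full measure for which finitely many periodic orbits attract all trajectories.
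\end{corollary}
\begin{proof}
Say that $\tau$ locks if the loop with guards $h_r-\tau_r$ locks at bias $0$. Suppose $\tau$ locks at depth $k$, and choose $k'\ge k$ with $\beta(k')\le\beta(k)/2$. If $|\tau'-\tau|_\infty\le\beta(k)/4$, every threshold allowed for $\tau'$ at depth $k'$ is allowed for $\tau$ at depth $k$. Since $\X_{vw}\subseteq\X_w$, the vector $\tau'$ locks at depth $k'$. So the locking vectors form an open set. By Theorem~\ref{thm:main}, its complement meets each line parallel to $(1,\dots,1)$ in a null set. Apply Fubini's theorem and Proposition~\ref{prop:lock}(iii).
\end{proof}

\subsection{Robustness to Perturbed Dynamics}

In~\cite{huang} the sets are fixed and the dynamics are perturbed. We now pass to that setting. Fix a finite $\U$, a norm on $\reals^n$ and a polytope $\init$. Fix locations, cells, $\safe$ and $\goal$ that are Boolean combinations of tests $g_r^\top x\ge\gamma_r$ with $g_r\ne0$. Let $f_l(x,u)=A_lx+B_lu+c_l$, and let $\Theta$ be the set of all coefficient tuples $\theta=(A_l,B_l,c_l)_l$ with $\|A_l\|<1$ for every $l$.

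\begin{theorem}[Robustness]
\label{thm:robust}
On an open subset of $\Theta$ of full measure, the set of tables that solve $\rac$ is locally constant. At such a model, either one table works for all nearby models, or no table works for any of them.
\end{theorem}
\begin{proof}
Let $G$ be the set of $\theta$ having a neighborhood and an integer $k$ with this property: for each table, any two trajectories from $\init$, of any two models in the neighborhood, that share their first $k$ readings share all their readings. The set $G$ is open. We show that it has full measure.

Choose $\xi$ with $g_r^\top\xi\ne0$ for all $r$. Given $\theta$ and $s\in[0,1)$, let $\theta_s$ be obtained by adding $s(\xi-A_l\xi)$ to each $c_l$. In the coordinates $y=x-s\xi$, the model $\theta_s$ has the maps of $\theta$, and test $r$ compares
\[
h_r(y)=(\gamma_r-g_r^\top y)/(g_r^\top\xi)
\]
with $s$. Let $\X$ be a ball that contains $\init-[0,1]\xi$ and is large enough to be invariant under the maps of $\theta$. This system forgets exponentially. For almost every $s$, all the finitely many tables lock.

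Fix such an $s$ and a table. Let $x_t$ be a trajectory from $\init$ of a model $\theta'$ near $\theta_s$. Let $y_t$ start at $x_0-s\xi$ and follow the same modes under the maps of $\theta$. By contraction, $\|x_t-s\xi-y_t\|=O(\|\theta'-\theta_s\|)$, uniformly in $t$ and $x_0$. So for $\theta'$ close enough, $y_t$ is an $I$-run with the readings of $x_t$, where $I$ is the locking interval. Proposition~\ref{prop:lock}(i) gives $\theta_s\in G$. For fixed $(A_l,B_l)_l$, the segments $s\mapsto\theta_s$ have a common nonzero direction. By Fubini's theorem, $\Theta\setminus G$ is null.

For each table and each finite sequence of readings, the models that produce this sequence from $\init$ form a semialgebraic set, whose boundary is null. If $\theta\in G$ lies on none of these countably many boundaries, then for each table the set of possible first $k$ readings is constant near $\theta$. So is the set of infinite reading sequences, and this set determines whether the table solves $\rac$. Finally, local constancy is an open condition.
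\end{proof}

\section{SMT-based Synthesis Algorithm}
\label{sec:alg}

\subsection{Inductive Rules on Words}

Fix a bias, a table and a depth $k$. Let $W_0$ be the set of words formed by the first $k$ modes of trajectories from $\init$. Let $W_1\subseteq W_0$ consist of the words produced by some such trajectory that does not visit $\goal$ before time $k$.

A word $v\in\Sigma^k$ is \emph{resolved} if $\rho_s$ is constant on $\X_v$. All states of $\X_v$ then choose the same mode $a$. We obtain $\nxt(v)$ by deleting the first letter of $va$. Figure~\ref{fig:rules} gives the rules. We say that the depth \emph{closes} if every word reached from $W_0$ by iterating $\nxt$ is resolved. In that case these words form the least set $W$ satisfying R1 and R2.

\begin{figure}[ht]
\centering
\fbox{\parbox{.92\columnwidth}{
Find $W\subseteq\Sigma^k$ and $V:W\to\mathbb N\cup\{\infty\}$ such that:\\[2pt]
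\begin{tabular}{lp{.76\columnwidth}}
R1:& $W_0\subseteq W$\\
R2:& each $v\in W$ is resolved and $\nxt(v)\in W$\\
R3:& no trajectory from $\init$ is outside $\safe$ before time $k$, and $\X_v\subseteq\safe$ for all $v\in W$\\
R4:& $V(v)<\infty$ for all $v\in W_1$\\
R5:& if $V(v)<\infty$ and $\X_v\not\subseteq\goal$, then $V(\nxt(v))<V(v)$
\end{tabular}}}
\caption{Rules for one table at depth $k$.}
\label{fig:rules}
\end{figure}

One step of the closed loop maps $\X_v$ into $\X_{\nxt(v)}$. So the sets $\X_v$ with $v\in W$, together with the states reached before time $k$, form an inductive invariant. The function $V$ is a ranking function. The same rules also serve for refutation.

\begin{lemma}
\label{lem:exact}
If the depth closes, the table solves $\rac$ if and only if R3--R5 can be satisfied with the least $W$. If the loop locks at depth $k$, then depth $k$ closes.
\end{lemma}
\begin{proof}
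A trajectory from $\init$ whose first $k$ modes form $v$ satisfies $x_{k+i}\in\X_{\nxt^i(v)}$ for all $i\ge0$. Every $v\in W_0$ arises in this way. Hence every $\X_v$ with $v\in W$ is visited, and these sets contain all states reached from time $k$ on. Membership in $\safe$ and $\goal$ is constant on each of them. So safety is equivalent to R3.

Similarly, all trajectories visit $\goal$ exactly when the $\nxt$-orbit of each word in $W_1$ contains a word $v$ with $\X_v\subseteq\goal$. Rules R4 and R5 imply this. Conversely, if it holds, they are satisfied by letting $V$ count the steps to the first such word.

If the loop locks at depth $k$, the set $\W(k,I)$ of Definition~\ref{def:lock} satisfies R1 and R2, so the depth closes.
\end{proof}

\begin{algorithm}[h]
{\bf input:} the system, $\C,\init,\safe,\goal$, the bias $s$\;
$T\gets$ the set of all tables\;
\For{$k=1,2,\dots$}{
 \ForEach{$\vu\in T$ for which depth $k$ closes}{
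  \eIf{R3--R5 are satisfiable with the least $W$}
   {\Return $(\vu,W,V)$\;}
   {remove $\vu$ from $T$\;}
 }
 \lIf{$T=\emptyset$}{\Return $\bot$}
}
\caption{Synthesis with words as abstract states}
\label{alg:main}
\end{algorithm}

For each table and word $v$, Algorithm~\ref{alg:main} needs at most $2m+3$ satisfiability queries. Three concern an initial state that produces $v$. They ask whether one exists, whether one avoids $\goal$ before time $k$, and whether one violates safety before time $k$. The others ask whether a given bit of $\rho_s(f_v(x))$ takes a given value for some $x\in\X$. Each query quantifies over a single state. The remaining work is a graph search.

\subsection{Soundness and Almost Sure Completeness}

Assume now that $\X\subseteq\reals^n$, $\init$, the maps and the guards are semialgebraic over $\mathbb Q$, and that the functions of the reading are given as Boolean circuits. For rational $s$, every query is decidable. A real $s$ may also be supplied digit by digit. By quantifier elimination, the answer to a query changes only at finitely many computable algebraic values of $s$. For transcendental $s$, finitely many digits therefore suffice.

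\begin{theorem}
\label{thm:alg}
Under these assumptions the following hold.
\begin{enumerate}[(i)]
\item A returned table solves $\rac$. If $\bot$ is returned, no table $\C\to\U$ solves it.
\item If the system forgets at a rate satisfying~\eqref{eq:div}, the algorithm terminates for almost every $s$.
\item If it forgets exponentially, the algorithm terminates for all $s$ outside a set of Hausdorff dimension zero. For $s$ as in Theorem~\ref{thm:main}(iii), with probability at least $1-p$ it stops by the depth $K^*$ computed with $p/|\U|^{|\C|}$ in place of $p$.
\item Suppose in addition that the maps and guards are affine, that $\X$ is a polytope, and that $L$ and $\alpha$ are fixed. Let $\init$ be a finite set, or let it be a polytope with $n$ fixed. Let all data be rational, and draw $s$ from the grid of Theorem~\ref{thm:main}(iii) with $b=\lceil2K^*\rceil$. With probability at least $1-p$, the algorithm decides whether one given table solves $\rac$ in time polynomial in the input size, $\Gamma/\sigma$ and $1/p$.
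\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:exact}. By the same lemma, each table is accepted or removed no later than its locking depth. Parts (ii) and (iii) now follow from Theorem~\ref{thm:main} and a union over the $|\U|^{|\C|}$ tables. The algebraic values of $s$ are countable, so they affect neither measure nor dimension.

For (iv), start with $T=\{\vu\}$. With probability at least $1-p$, there are at most $(2m+3)K^*L^{K^*}$ queries. By~\eqref{eq:Kstar}, this is polynomial in $m\Gamma/(\sigma p)$, with degree depending only on $L$ and $\alpha$. Each query has polynomial size. The queries on $\X_v$ are linear programs. If $\init$ is finite, the other queries are answered by evaluation. If $n$ is fixed, they are answered by enumerating the polynomially many faces of a hyperplane arrangement in $\reals^n$.
\end{proof}

As usual in smoothed analysis, the answer is exact for the biased instance. It need not be the answer at $s=0$.

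\section{Examples and Limits}
\label{sec:limits}

\paragraph*{The Nominal Problem Is Undecidable}
Koiran, Cosnard and Garzon~\cite{koiran} simulate Turing machines by rational piecewise affine maps of $[0,1]^2$. A universal machine gives a fixed map and a fixed polyhedral target for which reachability from a given rational point $x_0$ is undecidable. We homogenize in the standard way. Replace each piece $x\mapsto Ax+c$ by $(x,z)\mapsto\lambda(Ax+cz,z)$ on $[-1,1]^3$, and each test $g^\top x\ge\gamma$ by $g^\top x-\gamma z\ge0$. For small rational $\lambda>0$ all modes are contractions of the cube. The trajectory from $(x_0,1)$ is $\lambda^t(x_t,1)$ and has the same readings as before. So the problem in Theorem~\ref{thm:alg}(iv) is undecidable at $s=0$, even with $n$, $L$ and $\alpha$ fixed.

\paragraph*{Loops That Store Their Own Bias}
Condition~\eqref{eq:div} holds if $\beta(k)=e^{-k/\ln k}$ for large $k$, and fails for $e^{-k/\ln^2k}$. The next theorem shows that the condition is exact. It also shows that the factor exponential in $1/\alpha$ in~\eqref{eq:Kstar} is unavoidable. The idea is to write each binary digit of $s$ into the mode sequence again before it is forgotten. The series in~\eqref{eq:div} measures the fraction of time that this takes.

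\begin{theorem}[Sharpness]
\label{thm:sharp}
Consider the plant $x^+=(x+2u)/7$ on $[0,1]$, with $u\in\{0,1,2,3\}$ given in binary by the reading of two guards.
\begin{enumerate}[(i)]
\item If the series in~\eqref{eq:div} converges, there are continuous guards for which the system forgets at rate $\beta$ and, for every $s$ in some interval $[0,\sigma]$ with $\sigma>0$, has a trajectory whose modes are not eventually periodic. In particular $K(s)=\infty$ on $[0,\sigma]$.
\item Let $\beta(k)=e^{-\alpha k}$ with $0<\alpha\le1/6$. For arbitrarily small $\sigma$ there are continuous guards for which the system forgets at rate $\beta$ and, for every $s\in[0,\sigma]$,
\[
K(s)>2^{\lfloor1/(6\alpha)\rfloor}\,\alpha^{-1}\ln\frac1{3\sigma}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Replacing $\beta(k)$ by $\min(\beta(k),e^{-\sqrt k})$, we may assume that $\beta(k)\to0$ and that $\beta(k)<1$ for $k\ge1$. The series still converges.

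\emph{State space.} Identify a sequence $(a_0,a_1,\dots)$ of inputs with the point $\sum_i2a_i7^{-i-1}$ of a Cantor set $Z$. Applying an input prepends it to the sequence. For distinct sequences put $d(x,x')=\beta(k)$, where $k$ is the length of their longest common prefix. This is an ultrametric on $Z$. We construct guards on $Z$ that are $1$-Lipschitz for $d$, and interpolate them linearly across the gaps of $Z$. The resulting guards are continuous. The interval $\X_v$ has its endpoints in $Z$, and its points in $Z$ share a prefix of length $|v|$. So the system forgets at rate $\beta$.

\emph{Schedule.} Let $b_j=\lceil\log_2(1/\beta(2^{j+2}))\rceil\ge1$. Since $\beta$ is monotone and the series converges, $\sum_jb_j2^{-j}<\infty$. Choose $j_0$ with $\sum_{j\ge j_0}b_j2^{-j}\le1$.

We partition $\mathbb Z$ into residue classes $P_1,P_2,\dots$, with $b_j$ classes of modulus $2^j$ for each $j\ge j_0$, in order of increasing modulus. To do so, enumerate $\mathbb Z$, and at each step take the class of the first uncovered integer. Such an integer exists because the earlier classes have total density less than one. Its class is disjoint from them because their moduli divide the new one. Every integer is eventually covered.

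\emph{Intended trajectories.} Let $\nu$ be the $2$-adic valuation and let $\sigma=\beta(2^{j_0+1})/3$. For a binary sequence $\omega=(\omega_i)_{i\ge1}$ put $s(\omega)=\sigma\sum_i\omega_i2^{-i}$. For $t\in P_i$ define the two-bit input
\[
a_t(\omega)=\big(\nu(3t+1)\bmod2,\ \omega_i\big).
\]
Let $x(\omega,t)=(a_{t-1}(\omega),a_{t-2}(\omega),\dots)$, and let $Y\subseteq Z$ be the set of all these states.

We claim that if $x(\omega,t)$ and $x(\omega',t')$ share $2^{j+1}$ initial letters, then $t\equiv t'\pmod{2^j}$, and $\omega_i=\omega'_i$ whenever $P_i$ has modulus at most $2^j$. Suppose that $e=\nu(t-t')<j$. Some $n\in\{1,\dots,2^{e+2}\}$ satisfies $\nu(3(t-n)+1)=e+1$. Then $\nu(3(t'-n)+1)=e$, so the $n$th letters differ. This proves the congruence. Each class of modulus at most $2^j$ then occurs at the same place in both prefixes, which proves the rest of the claim.

The claim has three consequences. First, a state of $Y$ determines $(\omega,t)$. Also $(a_t(\omega))_{t\ge0}$ is not eventually periodic, since a period would be divisible by every $2^j$.

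Second, $s(\omega)$ is a $\frac13$-Lipschitz function on $Y$. Let two states share exactly $k$ initial letters. If $k<2^{j_0+1}$, their values differ by at most $\sigma\le\beta(k)/3$. If $2^{j+1}\le k<2^{j+2}$ with $j\ge j_0$, at least $b_j$ leading digits agree. The values then differ by at most $\sigma2^{-b_j}\le\beta(k)/3$. We extend the function to $Z$, with the same Lipschitz constant, by
\[
\bar s(x)=\inf_{\omega,t}\big[s(\omega)+\tfrac13d(x,x(\omega,t))\big].
\]

Third, the next input $a_t(\omega)$ is locally constant on $Y$. To see this, apply the claim with $j>\nu(3t+1)$ and with $2^j$ at least the modulus of the class of $t$. Let $Y_r^0$ and $Y_r^1$ be the sets of states of $Y$ whose next input has $r$th bit $0$ and $1$. Each point of either set is at positive distance from the other.

\emph{Guards.} For $r=1,2$ put
\[
h_r(x)=\bar s(x)+\tfrac13\big(d(x,Y_r^0)-d(x,Y_r^1)\big).
\]
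These functions are $1$-Lipschitz. At $x(\omega,t)$, the value of $h_r$ is above $s(\omega)$ if the $r$th bit of $a_t(\omega)$ is $1$, and below it otherwise. So $x(\omega,t)$, $t\ge0$, is a trajectory at bias $s(\omega)$. The numbers $s(\omega)$ fill $[0,\sigma]$, and Proposition~\ref{prop:lock}(ii) shows that none of them locks.

(ii) Let $D=\lfloor1/(6\alpha)\rfloor$. Now $b_j\le6\alpha2^j$ for all large $j$. Take $j_0$ large and use only the levels $j_0\le j\le j_1:=j_0+D-1$, whose total density is at most one. The sequence $\omega$ is now finite, and uncovered times receive second bit $0$. The rest of the construction is unchanged. It gives a trajectory that is not eventually periodic at each bias $s(\omega)$.

Every $s\in[0,\sigma]$ is within $\sigma2^{-b_{j_1}}\le\beta(2^{j_1+2})/3$ of some $s(\omega)$. For every $k\le2^{j_1+2}$, that trajectory is thus an $I$-run for the interval $I$ of Definition~\ref{def:lock}. By Proposition~\ref{prop:lock}(ii), $K(s)>2^{j_1+2}=2^D2^{j_0+1}$. Finally, $2^{j_0+1}=\alpha^{-1}\ln(1/(3\sigma))$.
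\end{proof}

\section{Conclusion}
\label{sec:conc}

For contracting plants with finitely many inputs, a single random bias on the thresholds almost surely gives every look-up table an exact finite abstraction. When the data are semialgebraic, the search for a controller with an inductive proof, or for a proof that no table works, therefore terminates with probability one. The argument uses only the rate at which the plant forgets its initial state, and~\eqref{eq:div} describes exactly the rates for which locking is guaranteed almost everywhere.

The results have limits. They do not cover a continuum of inputs, or plants with integrators such as the vehicle model of~\cite{huang}. The search over tables is exponential, the degree of the polynomial in Theorem~\ref{thm:alg}(iv) is large, and we have not implemented the algorithm. The guards in Theorem~\ref{thm:sharp} are nonlinear, so a much smaller locking depth may hold when both maps and guards are affine. We leave this question open.

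\end{document}
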